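\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib,geometry,amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\af}{a^{\mathrm f}}
\newcommand{\aw}{a^{\mathrm w}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{Recovering Large Organizations from a Bounded-Degree Network of Individuals: Error Exponents and Exact Recovery in the Multilevel Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
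In the multilevel stochastic block model, the ties between individuals carry information on the blocks of their organizations. We quantify this information when individuals have bounded mean degree, organizations have diverging sizes, and the parameters are positive and known. For any numbers of blocks, the optimal misclassification exponent of the organizations is determined, up to an arbitrarily small relative change in the mean degree, by a Chernoff affinity attached to a single individual. The counterpart of this exponent on a Galton--Watson tree is attained in polynomial time. The tree exponent is optimal for two symmetric blocks at every degree, and for generic parameters at every large enough constant degree. In these cases we obtain a sharp exact recovery threshold, given by a fixed point of belief propagation. For two symmetric blocks it differs from the usual genie-aided threshold. Finally, there are models with two blocks of organizations and three blocks of individuals in which exact recovery is possible, while beating a constant guess is as hard as detecting communities arbitrarily far below the Kesten--Stigum bound.
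\end{abstract}

\emph{Keywords:} Multilevel network, Exact recovery, Chernoff information, Belief propagation, Average-case reduction

\section{Introduction}

A multilevel network records ties between individuals, ties between organizations, and the organization of each individual. \citet{CBDL} introduced a stochastic block model (SBM) for such data, the MLVSBM, in which the block of an individual is drawn conditionally on the block of his or her organization. Their main argument for a joint analysis is that one level helps to cluster the other. Their simulations show perfect recovery at weaker signals than with a unilevel SBM, and even in cases where neither level suffices alone. This raises three questions. How much does one level contribute to the other? Where is the threshold for perfect recovery? Can it be reached by a tractable method?

We study these questions for the blocks of the organizations, when each person has a few ties and each organization has many members. The blocks of the individuals then cannot be estimated consistently, but those of the organizations may be recovered without any error.

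The usual theory does not cover this situation. It compares an estimator with a \emph{genie} who must classify one node and is told the blocks of all the others. The comparison is tight when the other blocks can be estimated almost perfectly. Here, the neighbors of the members of an organization remain uncertain, as do their own neighbors, and these uncertainties are correlated through the whole graph. One needs large deviations under the posterior of a bounded-degree SBM, which may have several modes and need not have decaying correlations.

\paragraph{Our contribution}
All results hold under Assumptions $\mathcal A$1--$\mathcal A$3 below.

Theorem~\ref{th:main} reduces this large deviation problem to a quantity that involves one individual. Add a newcomer to the network, reveal the block of the organization of everyone else, and consider the law of the newcomer's neighborhood for each block of his or her own organization. The optimal number of misclassified organizations is the one we would get if their members were independent newcomers. This holds for any numbers of blocks, with no condition of symmetry, assortativity or correlation decay. The upper and lower bounds differ by an arbitrarily small relative change in the mean degree and an arbitrarily small error in the exponent.

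Theorem~\ref{th:tree} shows that the exponent of belief propagation is always attained in polynomial time. Proposition~\ref{pr:equal} shows that it is optimal for generic parameters at large constant degree, and for two symmetric blocks at every degree. Sharp exact recovery thresholds follow (Corollaries~\ref{co:exact} and~\ref{co:two}).

Theorem~\ref{th:gap} shows that belief propagation is not always optimal. It also gives a reduction from detection in a sparse SBM to the clustering of organizations. In the unilevel SBM with a fixed number of blocks, the exact recovery threshold is reached in polynomial time \citep{AS}. If detection far below the Kesten--Stigum bound is hard, as conjectured, then this fails in the MLVSBM.

\paragraph{Related works}
Exact recovery in the SBM was settled by \citet{ABH}, \citet{MNSa} and \citet{AS}, and optimal error exponents by \citet{ZZ}, \citet{YPr} and \citet{GMZZ}. Extensions to node attributes include \citet{SN}, \citet{GJ} and \citet{ADJP}. The closest model we know is that of \citet{CLM}, where each layer of a multilayer network carries a noisy copy of a global clustering. In these works the exponents are explicit divergences between product measures. Our last estimation step is the local refinement used in this literature.

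For bounded degrees, the accuracy achievable for one node has been related to reconstruction on trees by \citet{MNSb}, and with side information by \citet{KMS}, \citet{MX} and \citet{SM}. \citet{YP} proved uniqueness of the fixed point for two symmetric blocks, and we use their theorem. These results concern error probabilities of constant order, whereas ours concern exponentially small ones.

Our proofs adapt several known ideas. Lemma~\ref{le:blow} is a form of the blowing-up argument of \citet{AGK}. Lemma~\ref{le:cells} is in the spirit of the pinning lemma \citep{Mon,CKPZ} and of the decompositions of \citet{Aus}; what we need is stability under exponentially large changes of measure. The use of Grothendieck's inequality comes from \citet{GV}. Reductions from detection to recovery within the unilevel SBM appear in \citet{DHSS}.

\paragraph{Outline of the paper}
Section~\ref{s:model} defines the model and the exponents. Section~\ref{s:inf} states the general results, and Section~\ref{s:two} illustrates them on two blocks. Section~\ref{s:gap} deals with computational hardness and Section~\ref{s:disc} with open questions. The proofs are in the appendices.

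\section{A sparse multilevel stochastic block model}\label{s:model}

\paragraph{Model}
There are $n$ individuals and $N$ organizations. The affiliations are known, organization $j$ has $m_j$ members, and $m=n/N$. The blocks $Z^O_j\in\{1,\dots,Q_O\}$ are independent with law $\pi$. The \emph{type} of an individual is the block of his or her organization. Given $Z^O$, the blocks $Z^I_i\in\{1,\dots,Q_I\}$ are independent, and an individual of type $l$ is in block $k$ with probability $\gamma_{kl}$. Given all the blocks, the edges of the two undirected networks are independent, with
\[
\PP(X^I_{ii'}=1\mid Z)=\frac1n\,C_{Z^I_iZ^I_{i'}},\qquad
\PP(X^O_{jj'}=1\mid Z)=\frac mN\,B_{Z^O_jZ^O_{j'}} .
\]
We let $n\to\infty$ and assume throughout:
\begin{enumerate}
\item[$\mathcal A$1.] $Q_O\ge2$, and $\pi,\gamma,C,B$ are fixed and known, with positive entries.
\item[$\mathcal A$2.] $m\to\infty$ and $m/N\to0$.
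\item[$\mathcal A$3.] $m_j\ge\kappa m$ for a fixed $\kappa>0$, and any $o(N)$ organizations have $o(n)$ members in total.
\end{enumerate}
Both networks have order $n$ edges, so that both contribute to the exponent. A constant matrix $B$ amounts to not observing $X^O$. Assumption $\mathcal A$3 allows Pareto profiles of sizes with finite mean.

For an estimator $\widehat Z$ based on $(X^I,X^O)$, let $\err(\widehat Z)$ be the number of misclassified organizations, minimized over label switching. We write w.h.p.\ for ``with probability tending to one''.

\paragraph{Exponents}
The \emph{affinity} of two laws $P,P'$ is the function $t\mapsto\sum_yP(y)^tP'(y)^{1-t}$ on $[0,1]$. Given a family of functions $a=(a_{ll'})_{l\ne l'}$, set
\begin{align*}
D_{ll'}(t)&=\sum_h\pi_h\bigl(tB_{lh}+(1-t)B_{l'h}-B_{lh}^tB_{l'h}^{1-t}\bigr),\\
I_j(a)&=\min_{l\ne l'}\max_{t\in[0,1]}\bigl\{-m_j\log a_{ll'}(t)+mD_{ll'}(t)\bigr\},
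\qquad \cS(a)=\sum_{j=1}^Ne^{-I_j(a)} .
\end{align*}
The maximum of $D_{ll'}$ is the divergence of \citet{AS} for $X^O$ alone. The problem is to find the right $a$.

\paragraph{Cavity affinity}
For $s>0$, the \emph{reference model} has $\lfloor sn\rfloor$ individuals and no organizations. The types are independent with law $\pi$. Blocks and edges are drawn as above, with edge probabilities $C/n$, so that $s$ multiplies the mean degree. The data $\cD_s$ are the graph and the types.

Consider a set of individuals with blocks $\sigma$. A \emph{newcomer} of block $k$ is joined to each $i$ independently with probability $C_{k\sigma_i}/n$. Let $P^k(\cdot\mid\sigma)$ be the law of its set of neighbors, and $P_l=\sum_k\gamma_{kl}P^k$. In the reference model, put $\bar P_l=\EE[P_l(\cdot\mid\sigma)\mid\cD_s]$ and
\begin{equation}\label{eq:cav}
a^{n,s}_{ll'}(t)=\EE\sum_y\bar P_l(y)^t\,\bar P_{l'}(y)^{1-t}.
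\end{equation}
This quantity is nonincreasing in $s$. It does not depend on $N$, $B$ or the sizes $m_j$.

\paragraph{Tree affinities}
Consider the Galton--Watson tree in which a vertex of block $k$ has independent $\mathrm{Poisson}(sC_{kk'}\gamma_{k'h}\pi_h)$ numbers of children of block $k'$ and type $h$. A root of type $l$ has block law $\gamma_{\cdot l}$. The \emph{free} observation of depth $r$ consists of the first $r$ generations, with the types of all vertices except the root. The \emph{wired} observation also contains the blocks of generation $r$.

Let $\af_{r,s}$ and $\aw_{r,s}$ be the families of affinities between the laws of these observations under two types of the root. They are continuous in $s$. By data processing, the first is nonincreasing and the second nondecreasing in $r$. We set
\[
\af=\lim_{r\to\infty}\af_{r,1},\qquad \aw=\lim_{r\to\infty}\aw_{r,1},\qquad\text{so that }\aw\le\af .
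\]
Both are computed by belief propagation. The posterior $p$ of the block of a vertex of type $h$ is obtained from the posteriors $p_i$ of its children by
\begin{equation}\label{eq:bp}
p(k)\ \propto\ \gamma_{kh}\,e^{-s(C\gamma\pi)_k}\prod_i(Cp_i)_k .
\end{equation}

\section{Statistical inference}\label{s:inf}

\subsection{The optimal number of errors}

\begin{theorem}\label{th:main}
Assume $\mathcal A$1--$\mathcal A$3 and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is an estimator such that w.h.p.\ $\err(\widehat Z)\le e^{\varepsilon m}\,\cS(a^{n,1-\varepsilon})$.
\item[(ii)] Every estimator satisfies $\err(\widehat Z)>e^{-\varepsilon m}\,\cS(a^{n,1+\varepsilon})$ w.h.p., provided that the right-hand side is at least $1$.
\end{enumerate}
\end{theorem}

The proof rests on one principle: $o(n)$ bits of arbitrary advice are worth less than $\varepsilon n$ additional individuals (Appendix~\ref{ap:lists}). For (i), the advice includes the vector $Z^O$ itself, which has $O(N)=o(n)$ bits and can therefore be enumerated. For (ii), the advice is designed to make the posterior of the individuals' blocks insensitive to the neighborhoods of the members of an organization. These members then behave as independent newcomers, up to events of probability smaller than $e^{-Km}$ for every $K$.

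\subsection{Estimation in polynomial time}

The estimator of Theorem~\ref{th:main} is not efficient. The tree gives an efficient one, together with a lower bound whose affinity does not depend on $n$.

\begin{theorem}\label{th:tree}
Assume $\mathcal A$1--$\mathcal A$3 and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a polynomial-time estimator such that w.h.p.\ $\err(\widehat Z)\le e^{\varepsilon m}\,\cS(\af)$.
\item[(ii)] Every estimator satisfies $\err(\widehat Z)>e^{-\varepsilon m}\,\cS(\aw)$ w.h.p., provided that the right-hand side is at least $1$.
\end{enumerate}
\end{theorem}

Part (i) needs no initial clustering, and the rows of $B$ may coincide. The two bounds match when $\af=\aw$.

\begin{proposition}\label{pr:equal}
We have $\af=\aw$ in each of the following cases.
\begin{enumerate}
\item[(a)] $C=dC_0$, the rows of $C_0\gamma$ are distinct, and $d\ge d_0(\pi,\gamma,C_0)$.
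\item[(b)] Both levels have the two blocks $\pm1$, $\pi$ is uniform, $\gamma_{kl}=(1+\rho kl)/2$ and $C_{kk'}=d(1+\lambda kk')$, where $d>0$, $0<\rho<1$ and $0<|\lambda|<1$.
\end{enumerate}
\end{proposition}

The condition on the rows in (a) is generic. It follows from the first identifiability assumption of \citet{CBDL}, under which the entries of $C_0\gamma\pi$ are distinct.

\subsection{Exact recovery}

With equal sizes, $\cS(\af)=Ne^{-mI^*}$, where
\[
I^*=\min_{l\ne l'}\max_t\bigl\{-\log\af_{ll'}(t)+D_{ll'}(t)\bigr\}.
\]
Theorem~\ref{th:tree} then gives a sharp threshold.

\begin{corollary}\label{co:exact}
Assume $\mathcal A$1, $\af=\aw$, $m_j=m$ for all $j$, and $m/\log N\to c\in(0,\infty)$. If $cI^*>1$, a polynomial-time estimator has $\err(\widehat Z)=0$ w.h.p. If $cI^*<1$, every estimator has $\err(\widehat Z)>0$ w.h.p.
\end{corollary}

\section{Illustration on two symmetric blocks}\label{s:two}

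Take case (b) of Proposition~\ref{pr:equal}, and let $B$ have entries $\beta_1$ on the diagonal and $\beta_2$ off it. Let $M$ be the limit in law of the recursion
\begin{equation}\label{eq:rde}
M_0=0,\qquad M_{r+1}=\tanh\sum_{i=1}^{\mathrm{Poisson}(d)}\artanh\Bigl(\lambda\xi_i\tanh\bigl(\zeta_i\artanh\rho+\artanh M_{r,i}\bigr)\Bigr).
\end{equation}
Here the $M_{r,i}$ are copies of $M_r$, the $\xi_i$ and $\zeta_i$ are signs with means $\lambda$ and $\rho$, and all variables are independent.

\begin{corollary}\label{co:two}
In this model, Corollary~\ref{co:exact} holds with
\begin{equation}\label{eq:two}
I^*=\frac{(\sqrt{\beta_1}-\sqrt{\beta_2})^2}{2}-\log\EE\sqrt{1-\rho^2M^2}.
\end{equation}
The second term is positive. It is strictly smaller than its genie-aided version $-\log\aw_{1,1}(1/2)$, in which the blocks of the neighbors are revealed.
\end{corollary}

The first term of \eqref{eq:two} is the exponent of $X^O$ alone. The second is the exponent of $X^I$ with the affiliations. When $\beta_1\ne\beta_2$, there is thus an interval of values of $c$ in which neither network allows exact recovery of the organizations and the two together do. This is the counterpart, for the organizations, of the effect seen in the simulations of \citet{CBDL}.

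\section{Application to the complexity of exact recovery}\label{s:gap}

Consider a unilevel SBM on $n'$ vertices with $q$ blocks, proportions $\pi^*$ and edge probabilities $C^*/n'$. Suppose that all entries are positive, that $C^*$ is invertible and that $C^*\pi^*=d\mathbf 1$. Call this SBM \emph{recoverable} if there are $s<1$, $\eta>0$ and a vertex set $U$, computed in any amount of time from the graph on the first $\lfloor sn'\rfloor$ vertices, with the following property. For large $n'$, with probability at least $\eta$, the vector
\[
v=\bigl(|U\cap\text{block }k|/n'\bigr)_{k\le q}
\]
is at distance at least $\eta$ from the line $\mathbb R\pi^*$. \emph{Detection} means testing this SBM against the Erd\H os--R\'enyi graph $G(n',d/n')$ with vanishing errors.

\begin{theorem}\label{th:gap}
For every recoverable SBM there is an MLVSBM with $Q_O=2$ and $Q_I=q+1$, satisfying $\mathcal A$1, with the following properties. Let $n$ range over the even integers, with sizes that satisfy $\mathcal A$2--$\mathcal A$3 and are computable in polynomial time.
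\begin{enumerate}
\item[(i)] For some $c_0>0$, an estimator has $\err(\widehat Z)\le Ne^{-c_0m}$ w.h.p. In particular, exact recovery is possible when $m\ge(2/c_0)\log N$.
\item[(ii)] The exponent of belief propagation is zero: $\cS(\af)=N$.
\item[(iii)] If a polynomial-time estimator has $\err(\widehat Z)\le(\min_l\pi_l-\delta)N$ w.h.p.\ for some $\delta>0$, then detection in the SBM can be done in polynomial time.
\end{enumerate}
Moreover, there are recoverable SBMs with $q=2$ and arbitrarily small Kesten--Stigum ratio $d\lambda^2$, where $d\lambda$ is the second eigenvalue of $C^*\mathrm{diag}(\pi^*)$.
\end{theorem}

The error rate $\min_l\pi_l$ is that of a constant guess. Detection far below $d\lambda^2=1$ is conjectured to be impossible in polynomial time \citep{DKMZ,HS}. Under this conjecture, two blocks of organizations and three blocks of individuals suffice for exact recovery to be possible while no efficient method beats that guess. Parts (i) and (ii) do not use the conjecture. They show that $a^{n,1+\varepsilon}$ cannot be replaced by $\af$ in Theorem~\ref{th:main}(ii).

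\section{Discussion}\label{s:disc}

Each member adds $-\log a_{ll'}(t)$ to the Chernoff function that separates two blocks of organizations. This contribution depends on the network beyond the member's own neighbors.

Several questions remain open. We do not prove that $a^{n,s}$ converges for general parameters, and the two bounds of Theorem~\ref{th:main} need not meet if it changes abruptly at $s=1$. We do not prove that $\af$ is the best affinity achievable in polynomial time. Finally, our estimators use the parameters, and we do not know whether the variational EM algorithm of \citet{CBDL} reaches the threshold given by \eqref{eq:two}.

\appendix
\numberwithin{equation}{section}

\section{Details on scores and advice}\label{ap:lists}

\paragraph{Notations}
Let $\Lambda=\max_{k,l,l'}\log(\gamma_{kl}/\gamma_{kl'})$ and $\bar c=\max C_{kk'}$. The letters $K,c$ denote positive constants. We generate the edges as $X^I_{ii'}=\mathbf 1\{U_{ii'}\le C_{Z^I_iZ^I_{i'}}/n\}$, with independent uniform variables $U_{ii'}$. The first $\lfloor\kappa m\rfloor$ members of an organization are its \emph{delegates}.

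We use three elementary facts.
\begin{itemize}
\item Each affinity of Section~\ref{s:model} comes from a log-likelihood ratio bounded by $\Lambda$. It therefore lies in $[e^{-\Lambda},1]$, and its logarithm is $\Lambda$-Lipschitz in $t$.
\item At least half of the organizations have $m_j\le2m$, and $I_j$ is nondecreasing in $m_j$. These organizations thus carry at least half of $\cS(a)$. Changing $\log a$ by at most $\eta$ changes $\cS(a)$ by a factor at most $2e^{2\eta m}$.
\item By $\mathcal A$3, $\sum_jm_j^2=o(n^2)$. Hence a deterministic set $T$ of organizations with $n_T$ members has $\pi_ln_T+o_{\PP}(n)$ members of type $l$.
\end{itemize}

A \emph{score} is a function $f$ from sets of neighbors to $[-\Lambda,\Lambda]$. For given $l,l',t$, its \emph{risk} is
\[
R(f,\sigma)=t\sum_yP_l(y\mid\sigma)e^{-(1-t)f(y)}+(1-t)\sum_yP_{l'}(y\mid\sigma)e^{tf(y)} .
\]
A score extends to a larger set of individuals, with the same risk, by ignoring the new ones. Changing one coordinate of $\sigma$ changes $R$ by $O(1/n)$. The inequality of arithmetic and geometric means gives
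\begin{equation}\label{eq:amgm}
tPe^{-(1-t)f}+(1-t)P'e^{tf}\ge P^tP'^{\,1-t},\quad\text{with equality for }f=\log(P/P').
\end{equation}
Hence \emph{$a^{n,s}_{ll'}(t)$ is the smallest expected risk of a score computed from $\cD_s$.}

A \emph{list} is a family of scores computed from the data, possibly with auxiliary randomness, whose size has a deterministic bound $e^{o(n)}$. Pointing to a score in a list takes $o(n)$ bits of advice. We write $R(\cL,\sigma)=\min_{f\in\cL}R(f,\sigma)$.

\begin{lemma}\label{le:blow}
Suppose that a list computed from $\cD_s$ satisfies $R(\cL,\sigma)\le b_n$ with probability bounded away from zero. Then another such list satisfies $R(\cL',\sigma)\le b_n+o(1)$ w.h.p.
\end{lemma}

\begin{proof}
Fix a favorable value of the auxiliary randomness. A configuration specifies the types, blocks and edges. Let $\Delta$ be the Hamming distance from the actual configuration to the set of those where $R(\cL,\sigma)\le b_n$.

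Resampling $U_{ii'}$ changes $\Delta$ by at most one, and does so with probability at most $2\bar c/n$. Resampling the type and block of $i$ changes $\Delta$ by at most $2+\#\{i':U_{ii'}\le\bar c/n\}$, which has a bounded second moment. The Efron--Stein inequality gives $\operatorname{Var}\Delta=O(n)$. Since $\operatorname{Var}\Delta\ge\PP(\Delta=0)(\EE\Delta)^2$, we get $\EE\Delta=O(\sqrt n)$, so $\Delta\le n^{2/3}$ w.h.p.

Let $\cL'$ be the union of the lists $\cL$ of all datasets within distance $n^{2/3}$ of $\cD_s$. There are $\exp(O(n^{2/3}\log n))$ such datasets. When $\Delta\le n^{2/3}$, we have $R(\cL',\sigma)\le b_n+O(n^{-1/3})$.
\end{proof}

\begin{lemma}\label{le:advice}
In the MLVSBM, let $T$ be a deterministic set of organizations, whose $n_T$ members have blocks $\sigma$. Fix $l,l',t,s$ and $\eta>0$.
\begin{enumerate}
\item[(a)] If $\liminf n_T/n>s$, some list computed from the graph on these members satisfies $R(\cL,\sigma)\le a^{n,s}_{ll'}(t)+\eta$ w.h.p.
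\item[(b)] If $\limsup n_T/n<s$, every list computed from this graph and $Z^O_T$ satisfies $R(\cL,\sigma)\ge a^{n,s}_{ll'}(t)-\eta$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a^{n,s}_{ll'}(t)$.

(a) By Markov's inequality, the optimal score for $\cD_s$ has risk at most $a+\eta/2$ with probability at least $\eta/(2+\eta)$. Lemma~\ref{le:blow} gives a list $\cL'$ with risk at most $a+\eta$ w.h.p.

Draw $\lfloor sn\rfloor$ independent types. For each of the $Q_O^{|T|}=e^{o(n)}$ labelings of $T$, match these types, if possible, to distinct members whose organizations carry the corresponding labels. Apply $\cL'$ to the graph on the matched members, and take the union over the labelings. For the true labeling, the matching exists w.h.p. Given the types, the matched blocks and edges then have the law of the reference model. This proves (a).

(b) Suppose that along a subsequence $R(\cL,\sigma)<a-\eta$ with probability bounded away from zero. Choose $s'$ with $\limsup n_T/n<s'<s$. Given $\cD_{s'}$, draw $Z^O_T$ and fill each organization with unused individuals of its type, which is possible w.h.p. This simulates the input of $\cL$. By Lemma~\ref{le:blow}, a list computed from $\cD_{s'}$ has risk at most $a-\eta+o(1)$ w.h.p.

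The data $\cD_s$ contain order $n$ further individuals of each type. Given the first $\lfloor s'n\rfloor$ individuals and their blocks, these are independent newcomers. By Hoeffding's inequality and a union bound, they estimate all the risks in the list within $o_{\PP}(1)$. The empirical minimizer is a score computed from $\cD_s$ with expected risk at most $a-\eta+o(1)$. This contradicts the minimality of $a$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}(i)}

Sort the organizations by size and deal them cyclically into $L\ge4$ \emph{folds}. Each fold has $N/L+O(1)$ organizations and $n/L+o(n)$ members. For a fold $F$, let $V$ be the next fold and $T$ the complement of $F\cup V$. The \emph{data of} a set of organizations are the two networks induced on them and their members. Fix a finite grid of mesh $\eta$ in $[0,1]$.

\begin{lemma}\label{le:refine}
Let $a$ be one of the families of affinities of Section~\ref{s:model}. Suppose that for each fold $F$ we can compute:
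\begin{enumerate}
\item[(a)] from the data of $F^c$, a labeling $\hat z$ of $F^c$ with $o_{\PP}(N)$ errors up to label switching;
\item[(b)] from the data of $T$, a list of scores on the members of $T$ which w.h.p.\ has risk at most $a_{ll'}(t)+\eta$ for all $l\ne l'$ and all $t$ in the grid.
\end{enumerate}
Then an estimator has $\err(\widehat Z)\le e^{K(\eta+1/L)m}\cS(a)$ w.h.p., where $K$ does not depend on $\eta$ or $L$. The additional time is polynomial in $n$, the size of the list and the cost of evaluating a score.
\end{lemma}

\begin{proof}
The labelings in (a) can be aligned on their overlaps. The procedure below does not depend on the names of the labels, so we may suppose that they are the true ones.

By Bernstein's inequality, the edge counts of $X^O$ between all $4^N=e^{o(n)}$ pairs of sets are within $o_{\PP}(n)$ of their means given $Z^O$. The class frequencies and edge densities of $\hat z$ thus give consistent estimates $\hat B$ and $\hat D$.

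For $f$ in the list, let $u=\sum_yP_l(y\mid\sigma)e^{-(1-t)f(y)}$ and $v=\sum_yP_{l'}(y\mid\sigma)e^{tf(y)}$, so that $u^tv^{1-t}\le R(f,\sigma)$. Estimate them by averages $\hat u,\hat v$ over the delegates of $V$ labeled $l$ and $l'$. With the true labels, Hoeffding's inequality gives an error $o_{\PP}(1)$ uniformly over the list. The wrong labels add $o_{\PP}(1)$.

Let $j\in F$, and keep $m'_j=\min(m_j,\lfloor2m\rfloor)$ of its members. Write $Y_i$ for the set of neighbors of $i$ among the members of $T$. For each pair $l<l'$, choose $(f,t)$ to minimize $m'_j\log(\hat u^t\hat v^{1-t})-m\hat D_{ll'}(t)$, and set
\[
\Xi=\sum_if(Y_i)-m'_j\log\frac{\hat v}{\hat u}
+\sum_{j'\notin F}\Bigl[X^O_{jj'}\log\frac{\hat B_{l\hat z_{j'}}}{\hat B_{l'\hat z_{j'}}}-\frac mN\bigl(\hat B_{l\hat z_{j'}}-\hat B_{l'\hat z_{j'}}\bigr)\Bigr].
\]
Label $l$ beats $l'$ if $\Xi>0$, and loses otherwise. Assign to $j$ a label that beats all the others, if there is one.

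Condition on the data and blocks of $F^c$, on the event where the estimates are accurate and (b) holds. Given $Z^O_j$, the terms of $\Xi$ are independent. Using $1+x\le e^x$ for the Bernoulli terms, both $\EE[e^{-(1-t)\Xi}\mid Z^O_j=l]$ and $\EE[e^{t\Xi}\mid Z^O_j=l']$ are at most
\[
(u^tv^{1-t})^{m'_j}\exp\bigl(-(1-1/L)\,mD_{ll'}(t)+o(m)\bigr).
\]
By (b) and the choice of $(f,t)$, organization $j$ is misclassified with probability at most $\exp(-I'_j+K(\eta+1/L)m)$, where $I'_j$ is $I_j(a)$ with $m'_j$ in place of $m_j$. Since $\sum_je^{-I'_j}\le2\cS(a)$, Markov's inequality concludes.
\end{proof}

Take $a=a^{n,1-\varepsilon}$, with $L>3/\varepsilon$ large and $\eta$ small. Lemma~\ref{le:advice}(a) provides condition (b). It remains to obtain condition (a).

\paragraph{Separation}
Suppose that two blocks have equal rows in $B$ and $\max_t\{-\log a_{ll'}(t)\}\le\varepsilon/4$. Then $e^{\varepsilon m}\cS(a)\ge N$ for large $m$, and there is nothing to prove. We may thus assume that each pair with equal rows has a grid point $t$ with $a_{ll'}(t)+\eta\le1-\varepsilon/10$.

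Let $G$ be a third fold and $T'$ the complement of $F\cup V\cup G$. We attach \emph{features} $g_j$ to each $j\in V\cup G$:
\begin{itemize}
\item the averages of $e^{tf(Y_i)}$ over its delegates, for $t$ in the grid and $f$ in the lists of Lemma~\ref{le:advice}(a) for $T'$;
\item the numbers $m^{-1}\sum_{j'\in U}X^O_{jj'}$, for $U\subset T'$.
\end{itemize}
There are $e^{o(n)}$ features. Given $Z^O$ and the data and blocks of $T'$, the values $g_j$ of a feature are independent, and their means depend only on $Z^O_j$.

W.h.p., any two blocks have a feature whose means differ by at least a constant $c>0$. If $B_{lh}\ne B_{l'h}$, take for $U$ the part of block $h$ in $T'$. Otherwise, take $f$ with $R(f,\sigma)\le1-\varepsilon/10$. Since $te^{-(1-t)f}+(1-t)e^{tf}\ge1$, we get $\sum_y(P_l-P_{l'})(y\mid\sigma)\,e^{tf(y)}\ge\varepsilon/10$.

\paragraph{Clustering}
Call a labeling $z$ of $V\cup G$ \emph{admissible} if, for every feature, there are centers $c_1,\dots,c_{Q_O}$ with $|g_j-c_{z_j}|\le\delta$ for all but $\delta N$ indices $j$. Each $g_j$ deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2m}$. More than $\delta N$ deviations thus have probability at most $4^Ne^{-c\delta^3n}$. If $\delta\to0$ slowly enough, the true labeling is admissible w.h.p.

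Pick any admissible labeling. None of its classes contains more than $2\delta N$ organizations from each of two true blocks, since the means of these blocks would then be within $4\delta$ for every feature. Each true block has more than $2\delta N$ organizations in some class. There are $Q_O$ blocks and $Q_O$ classes, so the labeling has $O(\delta N)$ errors up to label switching.

Letting $G$ vary and aligning the labelings on $V$ gives condition (a). \qed

\section{Proof of Theorem~\ref{th:main}(ii)}

For a map $u$ and a probability $\nu$, write $u(\nu)=\sum_\sigma\nu(\sigma)u(\sigma)$.

\begin{lemma}\label{le:cells}
Let $\mu$ be a probability on a finite set, and $u$ a map from this set to the unit ball of a Hilbert space. Let $b>0$, $\delta\in(0,1)$ and $b'=b+\log(2/\delta)$. There are at most $2\delta^{-2}e^{b'/\delta}$ disjoint \emph{cells}, of total mass at least $1-\delta$, with the following property. If $A$ is a cell and $\nu=\mu(\cdot\mid A)$, then every probability $\nu'\le e^b\nu$ satisfies $\|u(\nu')-u(\nu)\|\le5\sqrt\delta$.
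\end{lemma}

\begin{proof}
Let $W$ be the set not yet covered, and suppose that $\mu(W)>\delta$. Let $\varphi(x)$ be the maximum of $\|u(\nu')\|$ over probabilities $\nu'\le e^x\mu(\cdot\mid W)$. This function is nondecreasing with values in $[0,1]$. So there is $x\in[0,b'/\delta]$ with $\varphi(x+b')\le\varphi(x)+\delta$.

Put $\varphi=\varphi(x)$. Let $\nu^*$ be a maximizer at $x$, with $u(\nu^*)=\varphi\,\mathbf e$ and $\|\mathbf e\|=1$, and define
\[
A=\{\sigma\in W:\langle u(\sigma),\mathbf e\rangle\ge\varphi-\delta\}.
\]
Since $\varphi\le\nu^*(A)+(1-\nu^*(A))(\varphi-\delta)$, we have $\nu^*(A)\ge\delta/2$. Hence $\mu(A\mid W)\ge e^{-x}\delta/2$.

If $\nu'\le e^b\mu(\cdot\mid A)$, then $\nu'\le e^{x+b'}\mu(\cdot\mid W)$, so $\|u(\nu')\|\le\varphi+\delta$. Also $\langle u(\nu'),\mathbf e\rangle\ge\varphi-\delta$. Therefore
\[
\|u(\nu')-\varphi\,\mathbf e\|^2\le(\varphi+\delta)^2-2\varphi(\varphi-\delta)+\varphi^2\le5\delta .
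\]
This also applies to $\nu'=\mu(\cdot\mid A)$, so $A$ is a valid cell. Its mass is at least $\delta^2e^{-b'/\delta}/2$. Remove it and repeat.
\end{proof}

Put $a=a^{n,1+\varepsilon}$ and $h_n=e^{-\varepsilon m}\cS(a)\ge1$, and fix a small $\eta>0$. Let $J$ be the set of the $\lceil N/m\rceil$ smallest organizations, and $T=J^c$. The organizations of $J$ have sizes at most $2m$ and at most $4N$ members in total. Moreover $\sum_{j\in J}e^{-I_j(a)}\ge\cS(a)/m$.

Let $\sigma$ be the blocks of the members of $T$. For a member $i$ of $J$, let $Y_i$ be its set of neighbors among the members of $T$. Events indexed by $j\in J$ are called \emph{negligible} if, for every $K$, their probabilities are $O(e^{-Km})$ uniformly in $j$.

\paragraph{Step 1: the advice}
Let $P_0$ be the law of a set containing each member of $T$ independently with probability $1/n$. Let $p^k$ and $p_l$ be the densities of $P^k$ and $P_l$ with respect to $P_0$. At $y$, they lie between $e^{-w(y)}$ and $e^{w(y)}$, where $w(y)=K(1+|y|)$. Each exponential moment of $w$ under $P_0$ is bounded in $n$.

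Let $\mu$ be the law of $\sigma$ given $Z^O_T$ and the graph on the members of $T$. Apply Lemma~\ref{le:cells} with $b=n/\sqrt m$ and $\delta=m^{-1/4}$, taking for $u$ a constant multiple of $\sigma\mapsto(p_l(\cdot\mid\sigma))_l\in L^2(P_0)^{Q_O}$. There are $e^{o(n)}$ cells, and w.h.p.\ $\sigma$ lies in one of them. Let $\nu$ be $\mu$ conditioned on that cell, and $\bar p_l=p_l(\cdot\mid\nu)$. Then
\begin{equation}\label{eq:stable}
\|p_l(\cdot\mid\nu')-\bar p_l\|_{L^2(P_0)}\le Km^{-1/8}\qquad\text{for all }\nu'\le e^b\nu .
\end{equation}

The scores $\log(\bar p_l/\bar p_{l'})$ of the various cells form a list. By Lemma~\ref{le:advice}(b), the score of the cell containing $\sigma$ has risk at least $a_{ll'}(t)-\eta$ w.h.p. By \eqref{eq:amgm}, the average of this risk under $\nu$ is the affinity $\bar a_{ll'}(t)$ of $\bar p_l$ and $\bar p_{l'}$. Using a finite grid of values of $t$, we obtain that w.h.p.
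\begin{equation}\label{eq:abar}
\bar a_{ll'}(t)\ge a_{ll'}(t)-3\eta\qquad\text{for all }l,l',t.
\end{equation}

From now on we condition on $Z^O_T$, the data of $T$ and the cell. We suppose that \eqref{eq:abar} holds and that the block frequencies in $T$ are $\pi+o(1)$. Thus $\sigma$ has law $\nu$.

Let $\mathcal B$ be the event $\sum_i2w(Y_i)\le b$, the sum being over the members of $J$. This sum has mean $O(N)=o(b)$, so $\mathcal B$ holds w.h.p. Suppose that we reweight $\nu$ by factors $p^k(Y_i\mid\sigma)$ or $p_l(Y_i\mid\sigma)$, at most one for each $i$. On $\mathcal B$, the resulting probability is at most $e^b\nu$, and \eqref{eq:stable} applies to it.

\paragraph{Step 2: the posterior odds are almost additive}
Fix $j\in J$, and let $(l,l')$ attain the minimum in $I_j(a)$. Let $\cG_j$ be generated by both networks, the blocks of the other organizations, and the blocks of the members of $J\setminus\{j\}$. Let $\ell_j$ be the posterior log-odds of $Z^O_j=l$ against $Z^O_j=l'$ given $\cG_j$. Let $\ell^O_j$ be the log-likelihood ratio of $(X^O_{jj'})_{j'\in T}$, and
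\[
S_j=\sum_{i\in j}\log\frac{\bar p_l(Y_i)}{\bar p_{l'}(Y_i)}+\ell^O_j .
\]
We claim that $\mathcal B\cap\{|\ell_j-S_j|>\eta m/2\}$ is negligible.

Let $e_j$ count the edges from the members of $j$ to the members of $J$, and from $j$ to $J$. It is dominated by a sum of independent Bernoulli variables with bounded total mean. So $\{e_j>\eta'm\}$ is negligible for each $\eta'>0$. As the blocks of $j$ and of its members vary, the likelihood of these dyads changes by a factor $e^{O(1+e_j)}$. Let $\nu_j$ be $\nu$ reweighted by $p^{Z^I_i}(Y_i\mid\sigma)$ for the members $i$ of $J\setminus\{j\}$. Bayes' formula gives
\[
\ell_j=\log\frac{\sum_\sigma\nu_j(\sigma)\prod_{i\in j}p_l(Y_i\mid\sigma)}{\sum_\sigma\nu_j(\sigma)\prod_{i\in j}p_{l'}(Y_i\mid\sigma)}+\ell^O_j+O(1+e_j).
\]
The numerator equals $\prod_{i\in j}p_l(Y_i\mid\nu_{j,i})$, where $\nu_{j,i}$ is $\nu_j$ reweighted by $p_l(Y_{i'}\mid\sigma)$ for the members $i'$ of $j$ that precede $i$. Set
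\[
\xi_i=\bigl|\log p_l(Y_i\mid\nu_{j,i})-\log\bar p_l(Y_i)\bigr|\,\mathbf 1\{\nu_{j,i}\le e^b\nu\}.
\]
Then $\xi_i\le2w(Y_i)$ and $\xi_i\le e^{w(Y_i)}|p_l(Y_i\mid\nu_{j,i})-\bar p_l(Y_i)|$.

Condition on all the blocks and on the neighborhoods that define $\nu_{j,i}$. The density of $Y_i$ is then at most $e^w$. If $\nu_{j,i}\le e^b\nu$, the Cauchy--Schwarz inequality and \eqref{eq:stable} give, for each fixed $\theta>0$,
\[
\EE[e^{\theta\xi_i}-1\mid\cdots]\le\theta\int e^{(2\theta+2)w}\,\bigl|p_l(\cdot\mid\nu_{j,i})-\bar p_l\bigr|\,dP_0=o(1).
\]
Otherwise $\xi_i=0$. Hence $\PP(\sum_{i\in j}\xi_i>\eta'm)\le e^{-\theta\eta'm+o(m)}$ for every $\theta$. The denominator is treated in the same way, and the claim follows.

\paragraph{Step 3: the members are almost independent}
Given $Z^O_J$, reveal the $Y_i$ one at a time. If $i$ has type $h$, the conditional density of $Y_i$ is $p_h(\cdot\mid\nu')$, where $\nu'$ is $\nu$ reweighted by the earlier neighborhoods. Using fresh randomness, couple $Y_i$ maximally with a variable $\tilde Y_i$ of conditional density $\bar p_h$. Given $Z^O_J$, the $\tilde Y_i$ are then independent of each other and of $X^O$.

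As long as $\nu'\le e^b\nu$, the conditional probability that $Y_i\ne\tilde Y_i$ is at most $Km^{-1/8}$. The probability that $\mathcal B$ holds and $j$ has more than $\eta'm$ mismatches is thus at most $2^{2m}(Km^{-1/8})^{\eta'm}$, which is negligible.

Define $\tilde S_j$ as $S_j$ with $\tilde Y_i$ in place of $Y_i$. Its summands over $i$ are bounded by $\Lambda$. With Step 2, we find that
\begin{equation}\label{eq:negl}
\mathcal B\cap\{|\ell_j-\tilde S_j|>\eta m\}\quad\text{is negligible.}
\end{equation}

\paragraph{Step 4: many organizations are ambiguous}
The events
\[
E_j=\{Z^O_j=l,\ \tilde S_j\le0\}\cup\{Z^O_j=l',\ \tilde S_j\ge0\},\qquad j\in J,
\]
are independent. The variable $\tilde S_j$ is the log-likelihood ratio of two product laws $\mathsf P,\mathsf P'$. Their affinity is $\bar a_{ll'}(t)^{m_j}e^{-mD_{ll'}(t)+o(m)}$, where we use $m/N\to0$.

This affinity is convex in $t$ and equals $1$ at both ends, so it has an interior minimizer $t$. Under the law proportional to $\mathsf P^t\mathsf P'^{\,1-t}$, the variable $\tilde S_j$ has mean zero and variance $O(m)$. Also $\min(\mathsf P,\mathsf P')\ge\mathsf P^t\mathsf P'^{\,1-t}e^{-|\tilde S_j|}$. Chebyshev's inequality and \eqref{eq:abar} give
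\[
\PP(E_j)\ge(\min_h\pi_h)\sum\min(\mathsf P,\mathsf P')\ge e^{-I_j(a)-K\eta m}.
\]
For small $\eta$, the sum of these probabilities is at least $4h_ne^{\varepsilon m/2}$, which diverges. So w.h.p.\ the number of events $E_j$ that occur is at least half its mean. Since $I_j(a)=O(m)$ on $J$, Markov's inequality shows that the number of indices in \eqref{eq:negl} is w.h.p.\ of smaller order.

Call $j$ \emph{ambiguous} if, given $\cG_j$, some wrong block has at least $e^{-\eta m}$ times the posterior probability of the true one. We have shown that w.h.p.\ the set $\Phi$ of ambiguous $j\in J$ has size at least $h_ne^{\varepsilon m/2}$.

\paragraph{Step 5: ambiguity forces errors}
Fix an estimator, and let $\Delta=\#\{j:\widehat Z_j\ne Z^O_j\}$. Both $\widehat Z_j$ and the number of errors outside $j$ are $\cG_j$-measurable. Conditioning on $\cG_j$ therefore gives
\[
\PP(j\in\Phi,\ \widehat Z_j=Z^O_j,\ \Delta\le h_n)\le e^{\eta m}\,\PP(\widehat Z_j\ne Z^O_j,\ \Delta\le h_n+1).
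\]
Summing over $j$, we get $\EE[(|\Phi|-h_n)_+\mathbf 1\{\Delta\le h_n\}]\le e^{\eta m}(h_n+1)$. As $h_n\ge1$,
\[
\PP(\Delta\le h_n)\le o(1)+\frac{2e^{\eta m}}{e^{\varepsilon m/2}-1}\longrightarrow0 .
\]
Apply this to each of the $Q_O!$ relabelings of the estimator. \qed

\section{Proof of Theorem~\ref{th:tree}}

We use the standard local convergence of a bounded-degree SBM to its Galton--Watson tree.

\paragraph{Lower bound}
Give the newcomer of the reference model a type of law $\pi$. Let $\omega$ be the posterior of this type given $\cD_s$ and the newcomer's neighbors. Then
\[
a^{n,s}_{ll'}(t)=\EE\bigl[(\omega_l/\pi_l)^t(\omega_{l'}/\pi_{l'})^{1-t}\bigr].
\]
The integrand is concave in $\omega$. So the expectation can only decrease if we reveal the blocks of all individuals at distance at least $r$ from the newcomer.

W.h.p., the ball of radius $r$ is a tree with at most $\log n$ vertices, and the block frequencies are $\gamma\pi+O(n^{-1/3})$. The absent edges then contribute to the posterior of the hidden blocks $(z_i)$ a factor $(1+o(1))\prod_ie^{-s(C\gamma\pi)_{z_i}}$. Up to $1+o(1)$, the posterior is thus that of the wired tree. It follows that $a^{n,s}\ge\aw_{r,s}-o(1)$.

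Choose $r$ large, and then $s>1$ close to $1$. Theorem~\ref{th:main}(ii) and the second fact of Appendix~\ref{ap:lists} give (ii).

\paragraph{Upper bound}
If two blocks have equal rows in $B$ and $\af_{ll'}\equiv1$, then $\cS(\af)=N$ and (i) is trivial. Otherwise, by continuity, the hypothesis of the next lemma holds for all $s$ close to $1$.

\begin{lemma}\label{le:init}
Let $T$ be a union of folds with $n_T/n\to s$. Suppose that any two types with equal rows in $B$ give different laws to the free observation, at some depth and with factor $s$. Then $T$ can be labeled from its own data, in polynomial time, with $o_{\PP}(N)$ errors.
\end{lemma}

Assume the lemma. Take $r$ and then $L$ large, and apply it to $F^c$ and to $T=(F\cup V)^c$. The first application gives condition (a) of Lemma~\ref{le:refine}.

For condition (b), consider each pair $l\ne l'$ and each of the $Q_O!$ relabelings of the estimate on $T$. Let $f(y)$ be the log-likelihood ratio of the free observation, evaluated on the depth-$r$ neighborhood of a newcomer with neighbors $y$ and with the estimated types. Set $f(y)=0$ if this neighborhood is not a tree. The score $f$ is computed by \eqref{eq:bp}. For the correct relabeling, only $o_{\PP}(n)$ individuals have a wrong type, by $\mathcal A$3. By local convergence and \eqref{eq:amgm}, the risk of $f$ tends to $\af_{r,1-2/L}$, which is within $\eta/2$ of $\af$. Lemma~\ref{le:refine} gives (i).

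\begin{proof}[Proof of Lemma~\ref{le:init}]
We refine a partition $\cP$ of the types, starting from a single class. At each round we know the class of all but $o_{\PP}(N)$ organizations, up to a permutation of the classes.

\emph{A class can be split.} A \emph{shape} $\tau$ of depth $r$ is a possible free observation in which types are replaced by their classes. Let $w_\tau(k)$ be its probability when the root has block $k$, and set
\[
x^\tau_h=\sum_k\gamma_{kh}w_\tau(k),\qquad y^\tau_h(k)=\sum_{k'}C_{kk'}\gamma_{k'h}w_\tau(k').
\]
We claim that, unless all classes are singletons, two types of a common class differ in their row of $B$, in some $x^\tau$ or in some $y^\tau$.

Suppose not. We show by induction on the depth that every fully typed observation $\upsilon$, with shape $\bar\upsilon$, has probability $w_\upsilon(k)=c_\upsilon w_{\bar\upsilon}(k)$, where $c_\upsilon$ does not depend on $k$. This is clear at depth zero. The numbers of children with type $h$ and subtree $\upsilon$ are independent Poisson variables with means $s\pi_hc_\upsilon y^{\bar\upsilon}_h(k)$. Since $y^{\bar\upsilon}_h$ depends only on the class of $h$, the law of these numbers given their totals by class and shape does not depend on $k$. This completes the induction.

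Under type $l$, the observation $\upsilon$ therefore has probability $c_\upsilon x^{\bar\upsilon}_l$, which is constant on each class. This contradicts the hypothesis and proves the claim. The witnesses $\tau$ of the successive rounds depend only on the parameters.

\emph{Three matrices.} According to the witness, define a matrix $\mathsf M$ indexed by $T\times T$ and a matrix $G$ indexed by pairs of types.
\begin{itemize}
\item For a row of $B$: $\mathsf M=X^O$ and $G=B$.
\item For $x^\tau$: $N\mathsf M_{jj'}$ is the number of delegates of $j$ whose neighborhood has shape $\tau$, and $G_{hh'}=\kappa x^\tau_h$.
\item For $y^\tau$: $\mathsf M_{jj'}$ counts the paths $i,o,i'$ of length two such that $i$ and $i'$ are delegates of $j$ and $j'$, and both have neighborhoods of shape $\tau$ once $o$ is deleted. Here $G_{hh'}=s\kappa^2\sum_k(\gamma\pi)_k\,y^\tau_h(k)\,y^\tau_{h'}(k)$.
\end{itemize}
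In each case the two types have different rows in $G$. In the third case this holds because $G$ is a Gram matrix. We claim that
\begin{equation}\label{eq:cut}
\max_{U,U'\subset T}\Bigl|\sum_{j\in U,\,j'\in U'}\Bigl(\mathsf M_{jj'}-\frac mN\,G_{Z^O_jZ^O_{j'}}\Bigr)\Bigr|=o_{\PP}(n).
\end{equation}

The first case is Bernstein's inequality. For the other two, use at first the true classes. Let $H$ be the graph of the pairs with $U_{ii'}\le\bar c/n$, with weights $nU_{ii'}$. It contains $X^I$, is exchangeable and is independent of the blocks. Condition on the blocks and on the isomorphism class of $H$. The individuals are then placed on its vertices by a uniform permutation.

Write $\sum_{U\times U'}\mathsf M_{jj'}$ as a sum over centers, namely the delegate or the vertex $o$. Discard the centers that have more than $\Delta$ vertices within distance $2r+2$ in $H$. They contribute at most the sum of their values of $(1+\deg_H)^2$. For large $\Delta$, this is w.h.p.\ an arbitrarily small fraction of $n$.

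A transposition changes the remaining sum by at most $2\Delta^3$. By Azuma's inequality for permutations, deviations of order $n$ have probability $e^{-cn}$, which allows a union bound over $U,U'$.

To compute the mean, note that the individuals placed on $\Delta$ given vertices are independent and uniform, up to $O(1/n)$ in total variation. By Hoeffding's inequality, the block counts of the delegates of $U$ are within $o_{\PP}(n)$ of their means given $Z^O$, uniformly in $U$. Local convergence of $H$ then gives the mean stated in \eqref{eq:cut}. For example, around a center of block $k$, the branches of shape $\tau$ starting at a delegate of $U$ form in the limit a Poisson process of total mass $(\kappa/N)\sum_{j\in U}y^\tau_{Z^O_j}(k)$.

Finally, the same bound on differences shows that $o_{\PP}(n)$ individuals with a wrong class change the sums by $o_{\PP}(n)$. This proves \eqref{eq:cut}.

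\emph{Clustering.} Put $\mathsf M'=(N/m)\mathsf M$ and $\mathsf M^*=(G_{Z^O_jZ^O_{j'}})$. Let $\mathcal K$ be the convex set of matrices $(\langle u_j,v_{j'}\rangle)$ built from vectors of norm at most $K$, with $K$ large enough that $\mathsf M^*\in\mathcal K$. By \eqref{eq:cut} and Grothendieck's inequality, $\sup_{A\in\mathcal K}|\langle\mathsf M'-\mathsf M^*,A\rangle|=o_{\PP}(N^2)$. The Euclidean projection $\hat{\mathsf M}$ of $\mathsf M'$ on $\mathcal K$ is given by a semidefinite program, and
\[
\|\hat{\mathsf M}-\mathsf M^*\|_F^2\le2\langle\mathsf M'-\mathsf M^*,\hat{\mathsf M}-\mathsf M^*\rangle=o_{\PP}(N^2).
\]

The names of the classes are unknown, so we do this for all the images of $\tau$ under permutations of the classes. We concatenate the resulting matrices with those of the earlier rounds. The corresponding concatenation of the matrices $G$ defines, through its distinct rows, a deterministic partition $\cP'$ strictly finer than $\cP$. Distinct rows of the concatenated $\mathsf M^*$ are at squared distance at least $cN$. A constant-factor approximation of $k$-means with $|\cP'|$ centers therefore makes $o_{\PP}(N)$ errors \citep[Lemma 5.3]{LR}. After at most $Q_O-1$ rounds, all classes are singletons.
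\end{proof}

\section{Proofs of Proposition~\ref{pr:equal} and Corollary~\ref{co:two}}

\paragraph{Case (a)}
We use a contraction argument, as \citet{MNSb} and \citet{MX} do for two blocks. The constants do not depend on $d$. Let $p$ and $p'$ be the free and wired posteriors of the block of the root at depth $r$, its type being known. Let $\Delta_r$ be the maximum of $\EE\|p-p'\|_1$ over the type and block of the root.

Fix this type and this block $k$, at depth $r+1$. Give the children independent uniform marks. In increasing order of the marks, replace $p_i$ by $p'_i$ in \eqref{eq:bp}. Let $p^{(i)}$ be the output of \eqref{eq:bp} at that moment when child $i$ is omitted. The entries of $C_0p_i$ and $C_0p'_i$ lie between two positive constants. So the replacement changes each coordinate $k'\ne k$ by at most $Kp^{(i)}(k')\|p_i-p'_i\|_1$, and the whole vector by at most $2K(1-p^{(i)}(k))\|p_i-p'_i\|_1$.

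The children form a Poisson process of total mass at most $Kd$. Mecke's formula gives
\[
\Delta_{r+1}\le Kd\,\Delta_r\,\sup_\theta\EE[1-p^\theta(k)],
\]
where $p^\theta$ is the posterior in the experiment in which the children with marks below $\theta$ are wired and the others are free.

Averaged over $k$, the last expectation is at most twice the Bayes error for the block of the root. The numbers of children of each type $h$ are Poisson with means $d\pi_h(C_0\gamma)_{kh}$. The rows of $C_0\gamma$ are distinct, so this Bayes error is at most $Ke^{-cd}$. As $\gamma$ is positive, the same bound holds for each $k$. Thus $\Delta_{r+1}\le Kde^{-cd}\Delta_r$, and $\Delta_r\to0$ for large $d$.

For a root of type $l$, the free affinity is $\EE[(\sum_kp(k)\gamma_{kl'}/\gamma_{kl})^{1-t}]$, and the wired one has $p'$ in place of $p$. Their limits agree.

\paragraph{Case (b)}
The tree is a $\mathrm{Poisson}(d)$ tree. Blocks are broadcast along its edges with correlation $\lambda$, and each type observes the block of its vertex through a binary symmetric channel of correlation $\rho$.

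Theorem 1 of \citet{YP} concerns the belief propagation recursion for the law of the log-likelihood ratio in this setting. It states that, with nontrivial symmetric observations at the vertices, the recursion converges weakly to the same limit from every nontrivial symmetric initial law. The free and wired boundaries give two such laws. Applying the theorem to the subtrees of the children of the root yields $\af=\aw$. \qed

\paragraph{Proof of Corollary~\ref{co:two}}
Let $M_r$ be the posterior mean of the block of the root given the free observation, under a uniform prior. Conditionally on the block $+1$, it satisfies \eqref{eq:rde}. Under the types $\pm1$, the observation has density $1\pm\rho M_r$ with respect to its marginal law. The affinity is convex and symmetric about $t=1/2$, where it equals $\EE\sqrt{1-\rho^2M_r^2}$. The function $D_{ll'}$ is also maximal at $t=1/2$, with value $(\sqrt{\beta_1}-\sqrt{\beta_2})^2/2$. This gives \eqref{eq:two}.

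Let $M'$ be the posterior mean given the wired observation of depth one. The limit of $M_r$ is the conditional expectation of $M'$ given the whole free observation. With positive probability the root has a single child, which is childless. On this event $|M_r|=|\lambda|\rho$ for all $r\ge1$, while $|M'|=|\lambda|$. Both strict inequalities follow from the strict concavity of $x\mapsto\sqrt{1-\rho^2x^2}$. \qed

\section{Proof of Theorem~\ref{th:gap}}

\paragraph{Construction}
Let $s,\eta$ be as in the definition of a recoverable SBM. Fix $s'\in(s,1)$, and let $\theta>0$ be small. Set $n=2n'$, $\pi=(s'/2,1-s'/2)$ and $B\equiv1$.

An individual is \emph{active} with probability $1-\theta$ under type 1, and with probability $\theta$ under type 2. Active individuals draw a block in $\{1,\dots,q\}$ from $\pi^*$, and the others form block $q+1$. We take $C=2C^*$ between active blocks and $C=2d$ elsewhere.

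\paragraph{Proof of (ii)}
All entries of $C\gamma$ equal $2d$. By induction on the depth, the law of the free observation does not depend on the block of the root. Hence $\af\equiv1$. Also $D\equiv0$, so $\cS(\af)=N$.

\paragraph{Proof of (iii)}
Given a graph on $n'$ vertices, draw $Z^O$ and the set of active individuals. If $s'/2+\theta<1/2$, there are w.h.p.\ fewer than $n'$ of them. Identify them with the first vertices of the input. Join each pair involving an inactive individual with probability $d/n'$, and draw $X^O$ from $G(N,m/N)$. Run the estimator and compare its output with $Z^O$.

If the input is the SBM, the simulated data follow the MLVSBM up to $o(1)$ in total variation. The error is then at most $(\pi_1-\delta)N$ w.h.p. If the input is $G(n',d/n')$, the simulated data are independent of $Z^O$, again up to $o(1)$. The error is then at least $(\pi_1-o_{\PP}(1))N$. This solves detection.

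\paragraph{Proof of (i)}
Fix $\varepsilon>0$ with $(1-2\varepsilon)s'>s$. Consider the individuals of type 1 among the first $(1-2\varepsilon)n$ of the reference model. For small $\theta$, w.h.p.\ at most $\theta n$ of them are inactive and at least $sn'$ are active.

For every way of deleting at most $\theta n$ of them, compute $U$ from the first $\lfloor sn'\rfloor$ that remain, if there are enough. Add the empty set. This gives at most $1+e^{n\mathrm H(\theta)}$ candidate sets, where $\mathrm H$ is the binary entropy. W.h.p., one of the deletions removes exactly the inactive individuals.

For a candidate $U$, let
\[
\Gamma(U)=P_1(Y\cap U=\emptyset\mid\sigma)-P_2(Y\cap U=\emptyset\mid\sigma).
\]
If $U$ contains only active individuals, with profile $v$, then $C^*\pi^*=d\mathbf 1$ gives
\[
\Gamma(U)=(1-2\theta)\Bigl[\sum_k\pi^*_ke^{-(C^*v)_k}-e^{-\sum_k\pi^*_k(C^*v)_k}\Bigr]+o(1).
\]
Since $C^*$ is invertible, $C^*v$ is a constant vector only when $v\in\mathbb R\pi^*$. By strict convexity and compactness, the best candidate has $\Gamma\ge c_1$ with probability at least $\eta-o(1)$. The constant $c_1>0$ does not depend on $\theta\le1/4$. The best candidate always has $\Gamma\ge0$, because of the empty set.

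Use the next $\varepsilon n$ individuals to estimate $\Gamma$. If $\theta$ is small enough, Hoeffding's inequality shows that w.h.p.\ all the estimates are within $\eta c_1/4$. The empirical maximizer $\hat U$ is computed from $\cD_{1-\varepsilon}$, and $\EE\,\Gamma(\hat U)\ge\eta c_1/3$ for large $n$.

The expected total variation distance between $\bar P_1$ and $\bar P_2$ is thus at least $\eta c_1/3$. By Le Cam's and Jensen's inequalities,
\[
a^{n,1-\varepsilon}_{12}(1/2)\le\sqrt{1-(\eta c_1/3)^2}.
\]
This remains true when $\varepsilon$ is decreased. As $m_j\ge\kappa m$, Theorem~\ref{th:main}(i) gives (i).

\paragraph{A recoverable SBM with two blocks}
That an unbalanced SBM can be recovered below the Kesten--Stigum bound goes back to \citet{NN}. We give a short proof in the form needed here.

Let $\lambda\in(0,1)$ and $d=12/\lambda$, so that $d\lambda^2=12\lambda$ is as small as we wish. For small $p$, set
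\[
\pi^*=(p,1-p),\qquad C^*_{kk'}=d(1+\lambda\phi_k\phi_{k'}),\qquad\phi=\Bigl(\sqrt{\tfrac{1-p}{p}},\,-\sqrt{\tfrac{p}{1-p}}\Bigr).
\]
This matrix is positive and invertible, and $C^*\pi^*=d\mathbf 1$. Take $s=1/2$, and let $U$ be a set of $n_1=\lfloor pn'/2\rfloor$ vertices spanning the largest number of edges. Comparing with the first block shows that w.h.p.\ $U$ spans at least $(3-o(1))n_1$ edges.

Each pair not inside the first block is an edge with probability at most $2d/n'$. The probability that some set of size $n_1$ contains $2n_1$ such edges is at most $(3/p)^{n_1}(epd/4)^{2n_1}$, which vanishes for small $p$. So w.h.p.\ the part of $U$ in the first block spans at least $n_1/2$ edges.

When $pd\le2$, the mean degree inside the first block is at most $7+o(1)$, and the sum of the squared degrees is at most $60n_1$ w.h.p. By the Cauchy--Schwarz inequality, at least a fraction $1/60$ of $U$ lies in the first block. For $p<1/120$, this keeps $v$ at a fixed positive distance from $\mathbb R\pi^*$. \qed

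\end{document}
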